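# Gradual Domain Adaptation via Gradient Flow without a Transport Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation carries a classifier from a labeled source to an unlabeled target through intermediate domains. The GGF method of Zhuang et al. (2024) generates these domains by classifier-guided Langevin dynamics. Its generalization bound charges for the whole distance travelled and adds a sampling error $T/\sqrt n$ for $T$ domains and $n$ samples. Under a fixed shift, it therefore cannot vanish. We show that both costs disappear when the guidance and Langevin step sizes are equal and each domain is fitted to soft labels from the preceding classifier. For smooth classes with convex logits, we prove an oracle inequality that charges only for the change of the labeling rule along the flow. Its statistical term is independent of $T$, and the bound decreases as more domains are inserted. When the labels follow the flow, the target error is $\tilde O(n^{-1/4})$ for a fixed shift of any size. A lower bound shows that, under our complexity assumption, this rate is minimax optimal up to a factor $\sqrt{\log n}$.

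## 1 Introduction

Unsupervised domain adaptation (UDA) asks for an accurate target classifier when only source labels are available. Gradual domain adaptation (GDA) divides a large shift into small ones and updates the classifier after each (Kumar et al., 2020; Wang et al., 2022). When intermediate data are missing, they can be generated by normalizing flows (Sagawa & Hino, 2022), optimal transport (He et al., 2023), or a Wasserstein gradient flow, as in GGF (Zhuang et al., 2024).

GGF takes $\alpha$ Langevin steps of size $\eta$ for each of $T$ domains. Write $\tau=\eta\alpha T$. In the notation of Sections 2 and 4, Theorem 1 of Zhuang et al. states that, with probability at least $1-q$,

$$
\epsilon_\pi(h_T)\le \epsilon_{\mu_0}(h_0)+\epsilon_{\mu_0}(f_\pi)+\rho R\Big(\tau U+2(1-\eta m)^{\alpha T}W+\frac{3.3M\sqrt{\eta p}}{m}\Big)+O\Big(T\,\frac{\rho B+\sqrt{\log(1/q)}}{\sqrt n}\Big).\tag{1}
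$$

Here $U$ bounds the speed of the flow and $W$ is the distance from source to target. The later bounds of Chen et al. (2026) and Huang et al. (2026) also contain the accumulated transport cost.

Bound (1) has three limitations. First, its transport term persists with unlimited data, even if the flow carries every label to the right place. Second, for fixed $\eta$ and $\tau$ it is smallest at $T=1$, so it gives no reason to adapt gradually. Third, its proof uses an *exact-fit identity*: on the moved samples, each new classifier reproduces the predictions of the previous one (their Appendix B.3). Langevin noise can prevent this. If $\mu_0=\pi$, the flow is at rest, yet an unguided particle eventually forgets its starting point.

We address these limitations through the classifier-based energy of GGF, which plays no role in the proof of (1). At the right strength, it cancels the diffusion of labels. For the variant of GGF in Section 3, we obtain:

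1. **An oracle inequality (Theorem 1).** It needs neither exact fit nor bounded speed, and its statistical term is independent of $T$. The same $n$ samples are used throughout, and the scores of the intermediate domains are never estimated.
2. **Consistency under large shifts.** If the labels follow the flow, the error is $\tilde O(n^{-1/4})$. In a bound of the form (1), $\tau U$ improves to $U\min\{\tau,1/m\}$ (Corollary 1).
3. **A lower bound for all learners (Theorem 2).** The exponent $1/4$ cannot be improved.

## 2 Preliminaries and Background

### 2.1 Setting and Notation

Inputs lie in $\mathbb R^p$, and there are $K$ classes. A classifier $h\in\mathcal H$ maps each input to a probability vector with entries $h_y(x)>0$. The source $\mu_0$ has a finite fourth moment, the target is $\pi\propto e^{-V}$, and $W=W_2(\mu_0,\pi)$. Their labeling functions are $f_0$ and $f_\pi$, and

$$
\epsilon_{\mu_0}(h)=\mathbb E_{\mu_0}\ell(h,f_0),\qquad \epsilon_\pi(h)=\mathbb E_\pi\ell(h,f_\pi).
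$$

The learner has a fixed source classifier $h_0\in\mathcal H$ and $n$ independent source inputs. As in the analysis behind (1), the target score $-\nabla V$ is known and the rectified-flow term of GGF is omitted. We write $|\cdot|$ for the Euclidean norm and $\|F\|_\mu^2=\mathbb E_\mu|F|^2$. Integers $t$ index domains, $s$ is continuous time, and $\delta=\alpha\eta=\tau/T$ is the duration of one stage.

### 2.2 Wasserstein Gradient Flow

Let $\mu_s$ be the law at time $s$ of

$$
dX_s=-\nabla V(X_s)\,ds+\sqrt2\,d\mathsf B_s,\qquad X_0\sim\mu_0,\tag{2}
$$

whose generator is $\mathcal L=\Delta-\nabla V\cdot\nabla$. The curve $(\mu_s)$ is the Wasserstein gradient flow of $\mathrm{KL}(\cdot\|\pi)$. Its velocity field and the derivative along that field are

$$
u_s=-\nabla V-\nabla\log\mu_s,\qquad D_s=\partial_s+u_s\cdot\nabla .
$$

A family of classifiers $g_s$ *follows the flow* if $D_sg_s=0$. The learner does not know $u_s$, because it depends on the source density.

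## 3 GGF with Balanced Guidance

### 3.1 Classifier-based Energy for Cancelling Label Diffusion

Suppose that inputs and labels have joint density $\mu_s(x)h_y(x)$. Add the drift $\nabla\log h_y$ to (2) for particles with label $y$. The probability flux of that class is then

$$
\mu_sh_y(-\nabla V+\nabla\log h_y)-\nabla(\mu_sh_y)=\mu_sh_y\,u_s .
$$

At that instant, every class moves in law with the unknown velocity $u_s$. The identity requires guidance of weight one and labels distributed according to $h$. The algorithm enforces both at the start of each stage.

### 3.2 Complete Algorithm

Start from the source inputs $z_0^1,\dots,z_0^n$. For $t=0,\dots,T-1$:

1. **Label.** Draw $Y^i\sim h_t(z_t^i)$ independently.
2. **Move.** Keeping $Y^i$ fixed, obtain $z_{t+1}^i$ from $z_t^i$ by $\alpha$ steps, with independent noises, of
$$
x\leftarrow x-\eta\nabla V(x)+\eta\nabla\log h_{t,Y^i}(x)+\sqrt{2\eta}\,\xi,\qquad \xi\sim N(0,I).\tag{3}
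$$
3. **Fine-tune.** Let $\nu_{t+1}$ be the law of $(z_{t+1}^i,Y^i)$ for a uniform index $i$, conditionally on the state before step 1. Set
$$
h_{t+1}\in\arg\min_{h\in\mathcal H}\ \mathbb E_{(Z,Y)\sim\nu_{t+1}}[-\log h_Y(Z)].\tag{4}
$$

Update (3) is the GGF update with cross-entropy guidance and equal step sizes. We make two changes to the training: labels are redrawn at each stage, and the loss is averaged over the label draw and the noise. The domain $\nu_{t+1}$ can be sampled without further data. We assume that the minimizers exist and that they, and all suprema below, are measurable.

## 4 Theoretical Analysis

The analysis has two steps, with proofs in Appendix B. Lemma 1 reduces the target error to the distance from a reference classifier. Proposition 1 shows that the algorithm tracks every reference path that approximately follows the flow.

**Assumption 1.** *The class is $\mathcal H=\{\mathrm{softmax}\circ\theta:\theta\in\Theta\}$ for a convex set $\Theta$ of functions, and $f_\pi\in\mathcal H$. Each $h\in\mathcal H$ is $R$-Lipschitz. The derivatives of $\log h:\mathbb R^p\to\mathbb R^K$ of orders one to three have operator norm at most $L$.*

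**Assumption 2.** *The loss $\ell$ is $\rho$-Lipschitz in each argument.*

**Assumption 3.** *For every $s\ge0$ and every random triple $(x,a,v)$ with $x\sim\mu_s$, $a\in\mathbb R^K$ and $v\in(\mathbb R^p)^K$, the Rademacher complexity satisfies*

$$
\mathfrak R_n\Big(\Big\{(x,a,v)\mapsto\sum_y\big[a_yh_y(x)+v_y\cdot\nabla h_y(x)\big]:h\in\mathcal H\Big\}\Big)\le\frac B{\sqrt n}\,\big\|\max_y(|a_y|+|v_y|)\big\|_{L^4}.
$$

**Assumption 4.** *The potential $V$ is $m$-strongly convex, $\nabla V$ is $M$-Lipschitz, and $\delta\le\min\{1,1/M\}$.*

With $v=0$ and $a$ a vector of random signs, Assumption 3 is the usual bound $\mathfrak R_n(\mathcal H)\le B/\sqrt n$. We include gradients because the sampler uses them. Section 5.1 verifies the assumption for linear heads and shows what follows from the usual bound alone.

**Definition 1 (Path Discrepancy).** *A deterministic path $g=(g_s)_{0\le s\le\tau}$ in $\mathcal H$ is* admissible *if the derivatives $\partial_s$, $\partial_s^2$, $\partial_s\nabla$ and $\partial_s\nabla^2$ of $\log g_s(x)$ are continuous and bounded by $L'(1+|x|)$ for some $L'$. Put*

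$$
d(g)=\big(\mathbb E_{\mu_0}\mathrm{KL}(h_0(x)\|g_0(x))\big)^{1/2}+\frac12\int_0^\tau\|D_s\log g_s\|_{\mu_s}\,ds,
$$

$$
\mathcal D(g)=\mathbb E_{\mu_\tau}\ell(g_\tau,f_\pi)+\rho\,d(g),
$$

$$
N=\sup_{s\le\tau}\Big\|\max_y\big(|(\partial_s+\mathcal L)\log g_{s,y}|+|\nabla\log g_{s,y}|\big)\Big\|_{L^4(\mu_s)} .
$$

The discrepancy $\mathcal D(g)$ takes the place of both the continuous discriminability and the transport cost of Zhuang et al. Motion along the flow costs nothing in it. The algorithm does not need to know $g$.

Throughout, $C$ denotes constants depending only on $L,L',m,M,p,K,|\nabla V(0)|$ and the fourth moment of $\mu_0$. They do not depend on $n,T,\alpha,\eta$ or $\tau$. We always have $N\le C$.

**Lemma 1.** *For all $h,g_\tau\in\mathcal H$,*

$$
\epsilon_\pi(h)\le\mathbb E_{\mu_\tau}\ell(g_\tau,f_\pi)+\rho\|h-g_\tau\|_{\mu_\tau}+2\rho Re^{-m\tau}W .
$$

**Proposition 1 (Stability of Balanced Guidance).** *Under Assumptions 1, 3 and 4, every admissible path satisfies*

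$$
\big(\mathbb E\|h_T-g_\tau\|_{\mu_\tau}^2\big)^{1/2}\le d(g)+\sqrt{\frac{(8+2\tau N)B}{\sqrt n}}+C\sqrt{1+\tau}\,\delta^{1/4}.
$$

**Theorem 1 (Generalization Bound).** *Under Assumptions 1–4, for every admissible path $g$,*

$$
\boxed{\ \mathbb E\,\epsilon_\pi(h_T)\le\mathcal D(g)+2\rho Re^{-m\tau}W+\rho\sqrt{\frac{(8+2\tau N)B}{\sqrt n}}+C\rho\sqrt{1+\tau}\,\Big(\frac\tau T\Big)^{1/4}.\ }\tag{5}
$$

For fixed $\tau$, only the last term depends on $T$, and it tends to zero. The dimension enters the statistical term only through $B$ and $N$.

To compare with (1), suppose $\|u_0\|_{\mu_0}\le U$, and put

$$
U_\tau=U(1-e^{-m\tau})/m\le U\min\{\tau,1/m\}.
$$

Let $\Phi_s\sim\mu_s$ be a random trajectory of $\dot\Phi_s=u_s(\Phi_s)$.

**Corollary 1.** *(a) The constant path $g_s=f_\pi$ is admissible, and*

$$
\mathcal D(g)\le\rho\big(\mathbb E_{\mu_0}\mathrm{KL}(h_0\|f_\pi)\big)^{1/2}+\tfrac12\rho LU_\tau .
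$$

*(b) Suppose that $\ell$ is a metric and that an admissible path with $g_0=h_0$ follows the flow. Then*

$$
\mathcal D(g)=\mathbb E\,\ell\big(h_0(\Phi_0),f_\pi(\Phi_\tau)\big)\le\epsilon_{\mu_0}(h_0)+\epsilon_{\mu_0}(f_\pi)+\rho RU_\tau .\tag{6}
$$

The path hypothesis in (b) is the population form of the exact-fit identity. The proof of (1) also uses the triangle inequality for $\ell$. The right side of (6) improves the corresponding terms of (1), and the middle expression can be arbitrarily smaller (Section 5.2).

Suppose now that, for each $\tau$, some admissible path has $\mathcal D(g)=O(\rho e^{-m\tau})$ and $N=O(1)$. Take $\tau=(\log n)/m$ and $T$ large. For bounded $R$, $W$ and $1/m$, and for $B\ge n^{-1/2}$, Theorem 1 gives

$$
\mathbb E\,\epsilon_\pi(h_T)=O\big(\rho\sqrt{B\log n}\;n^{-1/4}\big).\tag{7}
$$

**Theorem 2 (Lower Bound).** *Let $n^{-1/2}\le B\le n^{1/2}$ and $\ell(a,b)=\rho|a-b|$. There is a family of binary problems in dimension $p=\lceil B\sqrt n\rceil+1$, sharing $\pi=N(0,I)$, $\mathcal H$ and $f_0=h_0$, with the following properties.*

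1. *Assumptions 1–3 hold with the given $B$. We have $m=M=1$, and $R,L,W$ are bounded by absolute constants.*
2. *For every $\tau$, each problem has an admissible path with $d(g)=0$, $N=O(1)$ and $\mathcal D(g)=O(\rho e^{-2\tau})$, with absolute constants.*
3. *Every learner that knows $\pi,\mathcal H,f_0$ and sees $n$ source samples has $\mathbb E\,\epsilon_\pi(\hat h)\ge c\rho\sqrt B\,n^{-1/4}$ on some problem in the family, where $c>0$ is absolute.*

Thus (7) is optimal up to $\sqrt{\log n}$ among bounds whose statistical term has no explicit dependence on dimension.

**Remark.** The exponent $1/4$ is the price of removing the transport term. If one is willing to keep that term, the order $n^{-1/2}$ returns, still without a factor $T$. Indeed, for $U>0$,

$$
\rho\sqrt{\frac{(8+2\tau N)B}{\sqrt n}}\le\frac{\rho RU}m+\frac{\rho m(8+2\tau N)B}{4RU\sqrt n}.
$$

Theorem 1 does not improve (1) term by term under identical hypotheses. It drops exact fit and bounded speed, but it concerns the variant in Section 3.2 and requires smooth, convex logits. Its discretization error is of order $(\alpha\eta)^{1/4}$, which can be reduced at no statistical cost. It is also stated in expectation. By Markov's inequality, it holds with probability $1-q$ if the terms coming from Proposition 1 are multiplied by $q^{-1/2}$.

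## 5 Examples

### 5.1 Hypothesis Classes

**Lemma 2.** *(a) Suppose the logits are $Q\phi(x)$, where $\|Q-Q_0\|_F\le r$ and $\|\nabla\phi\|_{\rm op}\le1$. Then Assumption 3 holds with*

$$
B=c_K\,r\,(1+r+\|Q_0\|_F)\big(1+\sup_s\|\phi\|_{L^4(\mu_s)}\big),
$$

*where $c_K$ depends only on $K$.*

*(b) Under Assumption 1, suppose each class $\{h_y:h\in\mathcal H\}$ has Rademacher complexity at most $B_0/\sqrt n$ under every distribution. Then Assumption 3 holds with $B/\sqrt n=3K(1+L)(B_0/\sqrt n)^{2/3}$.*

By (b), the ordinary Rademacher assumption already gives a statistical term of order $n^{-1/6}$, independent of $T$.

### 5.2 A Large Shift

Let $\sigma$ be the logistic function and $h^w(x)=(\sigma(w\cdot x),\sigma(-w\cdot x))$. Take $\pi=N(0,I)$, $\mu_0=N(b,I)$, $f_\pi=h^{e_1}$ and $h_0(x)=f_0(x)=f_\pi(x-b)$. Let $\mathcal H$ consist of the logistic classifiers with slope of norm at most $1$ and intercept in $[-|b|,|b|]$, and let $\ell$ be $\rho$ times the Euclidean distance.

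Here $u_s=-e^{-s}b$, and $g_s(x)=f_\pi(x-e^{-s}b)$ follows the flow. Hence $\mathcal D(g)\le\rho Re^{-\tau}|b|$, and by Lemma 2(a) the rate (7) holds for every fixed $b$. In contrast, $U\ge W=|b|$ and $(1-\eta)^{\alpha T}\ge\max\{1-\tau,0\}$. The right side of (1) is therefore at least $\rho R|b|$ for all $n,\alpha,T$ and $\eta\le1$.

### 5.3 Weakening the Classifier-based Energy

Define $\mathcal I(h;x)=\sum_yh_y(x)|\nabla\log h_y(x)|^2$, which vanishes exactly when $\nabla h(x)=0$.

**Proposition 2.** *Let Assumptions 1 and 4 hold, and let $\mathcal H$ contain the uniform predictor. Multiply the guidance in (3) by $\beta\in[0,1)$. Then for $\tau\ge1$,*

$$
\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\mathbb E\,\mathcal I(h_t;z_t^i)\le\frac1{1-\beta}\Big(\frac{\log K}\tau+C\sqrt\delta\Big).
$$

With any weaker guidance, the classifiers thus become flat on average in a long, finely discretized run. This happens even when $\mu_0=\pi$ and $h_0=f_\pi$.

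## 6 Related Work

**Gradual Domain Adaptation.** For observed intermediate domains, Kumar et al. (2020) prove a bound exponential in $T$ under margin assumptions. Wang et al. (2022) and He et al. (2023) obtain additive bounds containing the path length and $T/\sqrt n$. The closest work is Zhuang et al. (2024), from which we take the sampler, the setting and the argument of Lemma 1. Chen et al. (2026) replace score estimation with semi-dual unbalanced transport, and their bound accumulates transport and statistical errors along the path. Huang et al. (2026) use flow matching and bound the target risk by a sum of consecutive $W_1$ distances.

**Guidance and Probability Flows.** Classifier guidance is a standard tool in diffusion models (Song et al., 2021; Dhariwal & Nichol, 2021). Sahu et al. (2026) control its error by the cross-entropy of classifiers trained on a prescribed forward process. In GGF each classifier generates the training data of its successor, so this feedback must also be controlled. Boffi & Vanden-Eijnden (2023) simulate the deterministic flow by learning $\nabla\log\mu_s$. We eliminate that score by the integration by parts underlying score matching (Hyvärinen, 2005).

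**Projection Methods.** Alternating evolution with projection onto a model class is the idea behind projection filters (Brigo et al., 1998) and neural Galerkin schemes (Bruna et al., 2024). Our optimality inequality belongs to the information geometry of Csiszár (1975), and our coupling is standard in Langevin analysis (Dalalyan & Karagulyan, 2019). The additional step is Lemma 4, which makes the effects of guidance and noise telescope across stages.

## 7 Conclusion

With balanced guidance and refreshed soft labels, GGF transports a classifier along the gradient flow without estimating the flow. Its error depends on how far the labeling rule departs from that flow, and its statistical error does not grow with the number of domains. The resulting rate is minimax optimal up to $\sqrt{\log n}$. We leave open the cases of nonconvex logit classes and of labels kept fixed throughout the run.

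## A Mathematical Background

### A.1 Properties of the Flow

Under Assumption 4, the following facts hold (Ambrosio et al., 2008, Chapters 2, 8 and 11).

- For $s>0$, $\mu_s$ has a weakly differentiable density with finite Fisher information.
- We have $W_2(\mu_s,\pi)\le e^{-ms}W$ and $\|u_s\|_{\mu_s}\le e^{-ms}\|u_0\|_{\mu_0}$.
- If $\|u_0\|_{\mu_0}<\infty$, there is a random absolutely continuous curve with $\Phi_s\sim\mu_s$ and $\dot\Phi_s=u_s(\Phi_s)$ for almost every $s$.

### A.2 Statistical Inequalities

For i.i.d. data $\zeta_i$ and independent signs $\varepsilon_i$, let $\mathfrak R_n(\mathcal G)=\mathbb E\sup_{F\in\mathcal G}\frac1n\sum_i\varepsilon_iF(\zeta_i)$.

**Symmetrization.** In either direction, the expected supremum over $\mathcal G$ of the difference between empirical and population means is at most $2\mathfrak R_n(\mathcal G)$.

**Vector contraction** (Maurer, 2016). If real functions $\psi_i$ and vector functions $\chi_i$ satisfy $|\psi_i(h)-\psi_i(h')|\le|\chi_i(h)-\chi_i(h')|$, then

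$$
\mathbb E\sup_h\sum_i\varepsilon_i\psi_i(h)\le\sqrt2\,\mathbb E\sup_h\sum_{i,k}\varepsilon_{ik}\chi_{ik}(h).
$$

For scalar $\chi_i$, the classical contraction inequality gives constant $1$.

**Pinsker's inequality.** For probability vectors, $|a-b|^2\le\frac12\|a-b\|_1^2\le\mathrm{KL}(a\|b)$. The first inequality holds because $a-b$ has sum zero.

**Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Suppose laws indexed by $\{\pm1\}^k$ are within total variation $1/2$ at neighboring vertices. Then every estimator has expected Hamming error at least $k/4$ at some vertex.

## B Proofs

Write $\omega(x)=1+|x|$. In B.2 and B.3, the guidance may be multiplied by any $\beta\in[0,1]$. The algorithm has $\beta=1$.

### B.1 Proof of Lemma 1

The function $x\mapsto\ell(h(x),f_\pi(x))$ is $2\rho R$-Lipschitz. Its means under $\pi$ and $\mu_\tau$ therefore differ by at most $2\rho RW_1(\mu_\tau,\pi)\le2\rho Re^{-m\tau}W$. Now integrate $\ell(h,f_\pi)\le\ell(g_\tau,f_\pi)+\rho|h-g_\tau|$ against $\mu_\tau$. ∎

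### B.2 Estimates for the Particles

Realize the noises of particle $i$ as increments of a Brownian motion. Let $X^i$ solve (2) with that Brownian motion and $X^i_0=z_0^i$. The processes $X^i$ are i.i.d., although the particles $z^i$ interact through the classifiers. Let $\mathcal F_t$ be generated by the initial points, the Brownian motions up to time $t\delta$, and the labels of the stages before $t$.

**Lemma 3.** *(a) We have $\mathbb E|z_t^i|^4\le C$ and $\mathbb E|X_s^i|^4\le C$.*

*(b) Let $Z$ result from one stage started at $x$, with classifier $h$ and label $y$. Then $\|Z-x\|_{L^4}\le C\sqrt\delta\,\omega(x)$. If $\varphi$ has derivatives of orders one to three bounded by $L$, then*

$$
\Big|\mathbb E\varphi(Z)-\varphi(x)-\delta\big(\mathcal L\varphi+\beta\nabla\log h_y\cdot\nabla\varphi\big)(x)\Big|\le C\delta^{3/2}\omega(x)^3.\tag{8}
$$

*(c) For $s\in[t\delta,(t+1)\delta]$, we have $\|z_t^i-X_s^i\|_{L^2}\le C\sqrt\delta$.*

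*Proof.* (a) Let $x_*$ minimize $V$. For $\eta\le1/M$, the map $x\mapsto x-\eta\nabla V(x)$ is $(1-m\eta)$-Lipschitz. Let $x_*+b$ be the result of one update before the noise is added. Then $|b|\le(1-m\eta)|x-x_*|+\eta L$, so convexity gives

$$
|b|^j\le(1-m\eta)|x-x_*|^j+m\eta(L/m)^j,\qquad j=2,4.
$$

The noise increases the second moment by $2p\eta$ and the fourth by $4(p+2)\eta|b|^2+4p(p+2)\eta^2$. Iterating, first for $j=2$ and then for $j=4$, gives uniform bounds. For the diffusion, use Itô's formula and

$$
\mathcal L|x-x_*|^4\le-4m|x-x_*|^4+4(p+2)|x-x_*|^2\le-2m|x-x_*|^4+C .
$$

(b) The guidance is bounded and $M\delta\le1$. By the discrete Grönwall inequality, every iterate of the stage is within $C\sqrt\delta\,\omega(x)$ of $x$ in $L^4$. The drift is $(M+L)$-Lipschitz, so

$$
Z=x+\delta\big(\beta\nabla\log h_y(x)-\nabla V(x)\big)+\sqrt{2\delta}\,\xi+E,\qquad\|E\|_{L^4}\le C\delta^{3/2}\omega(x),\tag{9}
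$$

where $\xi$ is standard Gaussian. Removing $E$ changes $\mathbb E\varphi(Z)$ by at most $L\,\mathbb E|E|$. A second-order Taylor expansion with cubic remainder now gives (8).

(c) By (a), $\|X_s^i-X_{t\delta}^i\|_{L^2}\le C\sqrt\delta$ within a stage. Hence the diffusion satisfies (9) without guidance, with the same $\xi$ and a remainder of $L^2$ norm at most $C\delta^{3/2}$. The guidance term in (9) is centered given $\mathcal F_t$, because

$$
\sum_yh_y\nabla\log h_y=\nabla\sum_yh_y=0 .
$$

Therefore $a_t=\|z_t^i-X_{t\delta}^i\|_{L^2}$ satisfies $a_0=0$ and

$$
a_{t+1}\le\sqrt{(1-m\delta)^2a_t^2+L^2\delta^2}+C_1\delta^{3/2}.
$$

Take $A=\max\{L\sqrt{2/m},\,4C_1/m\}$. If $a_t\le A\sqrt\delta$, the right side is at most $A\sqrt\delta(1-m\delta/4)+C_1\delta^{3/2}\le A\sqrt\delta$. Induction and the triangle inequality finish the proof. ∎

### B.3 The Effect of One Stage

For an admissible path, define

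$$
\Gamma_s(h;x)=-\sum_y\big[h_y\,(\partial_s+\mathcal L)\log g_{s,y}+\nabla h_y\cdot\nabla\log g_{s,y}\big](x).
$$

**Lemma 4.** *Fix $x$ and any $h,h^+\in\mathcal H$. Draw $Y\sim h(x)$, and let $Z$ result from one stage guided by $h$. Then*

$$
\mathbb E\log h_Y^+(Z)\le\sum_yh_y(x)\log h_y(x)+\frac{\beta\delta}2\mathcal I(h;x)-\Big(1-\frac\beta2\Big)\delta\,\mathbb E\,\mathcal I(h^+;Z)+C\delta^{3/2}\omega(x)^3.\tag{10}
$$

*If $\beta=1$ and $s+\delta\le\tau$, then also*

$$
-\mathbb E\log g_{s+\delta,Y}(Z)\le-\sum_yh_y(x)\log g_{s,y}(x)+\delta\,\Gamma_s(h;x)+C\delta^{3/2}\omega(x)^3.\tag{11}
$$

No closeness between $h$ and $h^+$ is required.

*Proof.* Functions without an argument are evaluated at $x$. Put $\lambda_y=\log h_y^+$ and $c_y=\mathcal L\lambda_y+\frac\beta2|\nabla\lambda_y|^2$, so that $|c_y|\le C\omega(x)$. By (8) and $2a\cdot b\le|a|^2+|b|^2$,

$$
\mathbb E\lambda_Y(Z)\le\sum_yh_y(\lambda_y+\delta c_y)+\frac{\beta\delta}2\mathcal I(h;x)+C\delta^{3/2}\omega(x)^3.
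$$

Applying $\mathcal L$ to $\sum_yh_y^+=1$ gives $\sum_yh_y^+(\mathcal L\lambda_y+|\nabla\lambda_y|^2)=0$. Hence

$$
\sum_yh_y^+c_y=-(1-\beta/2)\,\mathcal I(h^+;x).
$$

Pinsker's inequality pays for changing the weights from $h$ to $h^+$:

$$
\begin{aligned}
\sum_yh_y(\lambda_y-\log h_y)+\delta\sum_y(h_y-h_y^+)c_y
&\le-\tfrac12\|h-h^+\|_1^2+\delta\max_y|c_y|\,\|h-h^+\|_1\\
&\le\tfrac12\delta^2\max_y|c_y|^2.
\end{aligned}
$$

These three displays give (10) with $\mathcal I(h^+;x)$ in place of $\mathbb E\,\mathcal I(h^+;Z)$. The function $\mathcal I(h^+;\cdot)$ is $C$-Lipschitz, so the replacement costs at most $C\delta^{3/2}\omega(x)$.

For (11), admissibility and Lemma 3(b) give

$$
\mathbb E\big|\log g_{s+\delta,Y}(Z)-\log g_{s,Y}(Z)-\delta\,\partial_s\log g_{s,Y}(x)\big|\le C\delta^{3/2}\omega(x)^2 .
$$

Apply (8) to $\log g_{s,y}$ and average over $y$, using $h_y\nabla\log h_y=\nabla h_y$. ∎

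### B.4 Proofs of Proposition 1 and Theorem 1

**Step 1: Optimality.** Fix $f\in\mathcal H$. By convexity of the logits, the classifier proportional to $h_{t+1}^{1-a}f^a$ lies in $\mathcal H$ for $a\in[0,1]$. The right derivative at $a=0$ of its loss in (4) is nonnegative. We may differentiate under the expectation because the log ratios grow at most linearly. This gives

$$
\mathbb E_{\nu_{t+1}}\mathrm{KL}\big(h_{t+1}(Z)\|f(Z)\big)\le\mathbb E_{\nu_{t+1}}\log\frac{h_{t+1,Y}(Z)}{f_Y(Z)}.\tag{12}
$$

We use (4) only through (12). An additive error $\delta^{3/2}$ in (12) would change only the constants $C$.

**Step 2: A telescoping energy.** Define

$$
e_t=\mathbb E\,\frac1n\sum_i\Big[\mathrm{KL}\big(h_t(z_t^i)\|g_{t\delta}(z_t^i)\big)+\frac\delta2\mathcal I(h_t;z_t^i)\Big].
$$

Both $h_t$ and $h_{t+1}$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the expected empirical measure of the next particles is the input marginal of $\nu_{t+1}$. Apply (12) with $f=g_{(t+1)\delta}$, and bound its right side by adding (10) and (11) at each $x=z_t^i$. With Lemma 3(a), we obtain

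$$
e_{t+1}\le e_t+\delta\,\mathbb E\,\frac1n\sum_i\Gamma_{t\delta}(h_t;z_t^i)+C\delta^{3/2}.\tag{13}
$$

**Step 3: Passing to the population.** Fix $s\in[t\delta,(t+1)\delta]$ with $0<s\le\tau$. Assumptions 1 and 4 and admissibility give, uniformly in $h\in\mathcal H$,

$$
|\Gamma_s(h;x)-\Gamma_{s'}(h;x')|\le C\big(\omega(x)+\omega(x')\big)|x-x'|+C\big(\omega(x)+\omega(x')\big)^2|s-s'| .
$$

The same estimate holds for $|h(x)-g_s(x)|^2$. By Lemma 3(a,c) and Cauchy–Schwarz, replacing $(t\delta,z_t^i)$ by $(s,X_s^i)$ in either function costs at most $C\sqrt\delta$ in expectation.

The points $X_s^i$ are i.i.d. with law $\mu_s$. The functions $\Gamma_s(h;\cdot)$ have the form in Assumption 3, with weights of norm at most $N$. Symmetrization is uniform over $\mathcal H$, so it applies to the random classifier $h_t$:

$$
\mathbb E\,\frac1n\sum_i\Gamma_{t\delta}(h_t;z_t^i)\le\mathbb E\int\Gamma_s(h_t;x)\,d\mu_s(x)+\frac{2NB}{\sqrt n}+C\sqrt\delta.\tag{14}
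$$

On the simplex, $a\mapsto|a-g_s(x)|^2$ is $2\sqrt2$-Lipschitz. By vector contraction and Assumption 3 with random signs, the class $\{|h-g_s|^2:h\in\mathcal H\}$ has complexity at most $4B/\sqrt n$. Symmetrization and Pinsker's inequality give

$$
\mathbb E\|h_t-g_s\|_{\mu_s}^2\le e_t+\kappa,\qquad\kappa=\frac{8B}{\sqrt n}+C\sqrt\delta.\tag{15}
$$

This also holds for $t=T$ and $s=\tau$.

**Step 4: Integration by parts.** For $h\in\mathcal H$, the field $F=\sum_yh_y\nabla\log g_{s,y}$ is bounded and has bounded derivative. Since $\mu_s$ has finite Fisher information,

$$
\int(\operatorname{div}F-\nabla V\cdot F)\,d\mu_s=\int u_s\cdot F\,d\mu_s .
$$

Also, $-\Gamma_s(h;\cdot)=\sum_yh_y\,\partial_s\log g_{s,y}+\operatorname{div}F-\nabla V\cdot F$, and $\sum_yg_{s,y}D_s\log g_{s,y}=D_s1=0$. Therefore

$$
\int\Gamma_s(h;x)\,d\mu_s=-\int(h-g_s)\cdot D_s\log g_s\,d\mu_s\le\|h-g_s\|_{\mu_s}\|D_s\log g_s\|_{\mu_s}.\tag{16}
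$$

**Step 5: Summation.** Let $r_t=\int_{t\delta}^{(t+1)\delta}\|D_s\log g_s\|_{\mu_s}ds$, which we may assume finite. Combine (14)–(16), average over $s$ in the stage, and substitute in (13):

$$
e_{t+1}\le e_t+r_t\sqrt{e_t+\kappa}+\delta\Big(\frac{2NB}{\sqrt n}+C\sqrt\delta\Big).
$$

The sampling error of a stage is multiplied by its duration $\delta$. This is what removes the factor $T$. Set

$$
A_0=e_0+\kappa+\tau\Big(\frac{2NB}{\sqrt n}+C\sqrt\delta\Big),\qquad A_t=A_0+\sum_{j<t}r_j\sqrt{e_j+\kappa}.
$$

Then $e_t+\kappa\le A_t$ for $t\le T$. Hence $A_{t+1}\le A_t+r_t\sqrt{A_t}$, and so $\sqrt{A_{t+1}}\le\sqrt{A_t}+r_t/2$. By (15),

$$
\big(\mathbb E\|h_T-g_\tau\|_{\mu_\tau}^2\big)^{1/2}\le\sqrt{A_0}+\frac12\sum_{t<T}r_t .
$$

Finally, $e_0\le\mathbb E_{\mu_0}\mathrm{KL}(h_0\|g_0)+\delta L^2/2$, so

$$
A_0\le\mathbb E_{\mu_0}\mathrm{KL}(h_0\|g_0)+\frac{(8+2\tau N)B}{\sqrt n}+C(1+\tau)\sqrt\delta .
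$$

Subadditivity of the square root proves Proposition 1. Taking expectations in Lemma 1 proves Theorem 1. ∎

### B.5 Proof of Corollary 1

By A.1, $\int_0^\tau\|u_s\|_{\mu_s}ds\le U_\tau$. For the constant path, $|D_s\log g_s|\le L|u_s|$, which gives (a).

In (b), $d(g)=0$ and $g_s(\Phi_s)$ is constant in $s$. This gives the equality in (6). The inequality follows from

$$
\ell\big(h_0(\Phi_0),f_\pi(\Phi_\tau)\big)\le\ell\big(h_0(\Phi_0),f_0(\Phi_0)\big)+\ell\big(f_0(\Phi_0),f_\pi(\Phi_0)\big)+\rho R|\Phi_\tau-\Phi_0|
$$

and $\mathbb E|\Phi_\tau-\Phi_0|\le U_\tau$. ∎

### B.6 Proof of Lemma 2

Write $A=\max_y(|a_y|+|v_y|)$.

(a) Let $\theta=Q\phi$, and let $J$ be the Jacobian of softmax, which is bounded and Lipschitz. The function in Assumption 3 is

$$
a\cdot\mathrm{softmax}(\theta(x))+\sum_{y,y'}J_{yy'}(\theta(x))\;v_y\cdot\nabla\theta_{y'}(x).
$$

We have $|v_y\cdot\nabla\theta_{y'}|\le A\|Q\|_F$. As $Q$ varies, this function is therefore Lipschitz in the vector

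$$
\big(A\theta(x),\ (v_y\cdot\nabla\theta_{y'}(x))_{y,y'}\big),
$$

with constant $O_K(1+r+\|Q_0\|_F)$. Each of the $K+K^2$ coordinates has the form $\langle Q,G\rangle_F$ with $\|G\|_F\le A(1+|\phi(x)|)$. By Cauchy–Schwarz, each coordinate class has complexity at most

$$
r\sqrt{\mathbb E\|G\|_F^2/n}\le r\,\|A\|_{L^4}\big(1+\|\phi\|_{L^4(\mu_s)}\big)/\sqrt n .
$$

Vector contraction gives the claim.

(b) By homogeneity, assume $\|A\|_{L^4}=1$, so that $\mathbb EA^3\le1$. Fix $y$ and $\Lambda>0$. The part of $a_yh_y$ where $|a_y|\le\Lambda$ has complexity at most $\Lambda B_0/\sqrt n$ by contraction. The rest contributes at most $\mathbb E[A\mathbf 1_{A>\Lambda}]\le\Lambda^{-2}$.

Since $\|\nabla^3h_y\|_{\rm op}\le L+3L^2+L^3$,

$$
\Big|v_y\cdot\nabla h_y(x)-\frac\Lambda2\big[h_y(x+v_y/\Lambda)-h_y(x-v_y/\Lambda)\big]\Big|\le\frac{(L+3L^2+L^3)A^3}{6\Lambda^2}.
$$

For either sign, the shifted points are i.i.d. across the sample. The class of finite differences thus has complexity at most $\Lambda B_0/\sqrt n$. Coordinate $y$ contributes at most $2\Lambda B_0/\sqrt n+(1+L)^3/\Lambda^2$ in total. Take $\Lambda=(1+L)(\sqrt n/B_0)^{1/3}$ and sum over $y$. ∎

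### B.7 Proof of Theorem 2

All constants in this proof are absolute.

**Construction.** Let $k=\lceil B\sqrt n\rceil$, so that $k\le\min\{n,2B\sqrt n\}$. Put $\gamma=c_0/\sqrt n$ and $r=\gamma\sqrt k\le c_0$, for a small $c_0\le1/2$. With $h^w$ as in Section 5.2, take

$$
\mathcal H=\{h^w:|w-e_1|\le r\},\qquad f_0=h_0=h^{e_1}.
$$

For $b\in\{0\}\times\{\pm\gamma\}^k$, define

$$
S=e_1b^\top+be_1^\top,\qquad\Sigma_0=(I+S)^2,\qquad\mu_0=N(0,\Sigma_0),\qquad f_\pi=h^{e_1+b}.
$$

The nonzero eigenvalues of $S$ are $\pm r$. We have $\mu_s=N(0,\Sigma_s)$ with $\Sigma_s=I+e^{-2s}(\Sigma_0-I)$. These matrices commute, and their spectra lie in $[1/4,9/4]$.

**Property 1.** The logits $(w\cdot x,0)$ form a convex set. Since $|w|\le3/2$, the constants $R$ and $L$ are absolute. Also $W\le\|S\|_F=\sqrt2\,r$. Lemma 2(a) gives the complexity constant

$$
O(r\sqrt p)=O(c_0k/\sqrt n)=O(c_0B),
$$

which is at most $B$ for small $c_0$.

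**Property 2.** Here $u_s(x)=(\Sigma_s^{-1}-I)x$. Let $w_s=\Sigma_s^{-1/2}\Sigma_0^{1/2}e_1$ and $g_s=h^{w_s}$. The eigenvalues of $\Sigma_s^{-1/2}\Sigma_0^{1/2}$ lie in $[1-r,1+r]$, so $g_s\in\mathcal H$. Since $\dot\Sigma_s=2(I-\Sigma_s)$,

$$
\dot w_s=(I-\Sigma_s^{-1})w_s,\qquad w_0=e_1,\qquad w_\infty=e_1+b .
$$

Thus $D_s(w_s\cdot x)=0$ and $d(g)=0$. Both $|\dot w_s|$ and $|\ddot w_s|$ are $O(e^{-2s})$. Hence $g$ is admissible and $\mathcal D(g)=O(\rho|w_\tau-w_\infty|)=O(\rho e^{-2\tau})$. Finally,

$$
|(\partial_s+\mathcal L)\log g_{s,y}|\le|\dot w_s\cdot x|+|w_s\cdot x|+|w_s|^2 .
$$

The two linear forms are centered Gaussians of bounded variance under $\mu_s$, so $N=O(1)$.

**Property 3.** Only the source inputs carry information about $b$. For covariances with spectra in $[1/4,9/4]$, the Gaussian relative entropy formula gives

$$
\mathrm{KL}\big(N(0,\Sigma)\|N(0,\Sigma')\big)=O(\|\Sigma-\Sigma'\|_F^2).
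$$

Changing one sign of $b$ changes $\Sigma_0$ by $O(\gamma)$ in Frobenius norm. The corresponding $n$-sample laws have relative entropy $O(c_0^2)$, and hence total variation at most $1/2$ for small $c_0$. By Assouad's lemma, every estimator $\hat b$ with values in the cube has, for some $b$,

$$
\mathbb E|\hat b-b|=2\gamma\,\mathbb E\sqrt{\mathrm{Ham}(\hat b,b)}\ge\frac{2\gamma}{\sqrt k}\,\mathbb E\,\mathrm{Ham}(\hat b,b)\ge\frac r2.\tag{17}
$$

Let $|w|,|w'|\le2$ and $x\sim\pi$. With probability at least $1/2$, we have both $|(w-w')\cdot x|\ge|w-w'|/2$ and $|w\cdot x|,|w'\cdot x|\le6$. Since $\sigma'$ is bounded below on $[-6,6]$,

$$
\mathbb E_\pi|h^w-h^{w'}|\ge c_1|w-w'| .
$$

Given any learner $\hat h$, let $\hat b$ minimize $\mathbb E_\pi|\hat h-h^{e_1+\hat b}|$ over the cube. The triangle inequality gives $\epsilon_\pi(\hat h)\ge\rho c_1|\hat b-b|/2$. Now use (17) and $r\ge c_0\sqrt B\,n^{-1/4}$. ∎

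### B.8 Proof of Proposition 2

Let $f$ be the uniform predictor, and put

$$
a_t=\mathbb E\,\frac1n\sum_i\mathrm{KL}\big(h_t(z_t^i)\|f\big)\in[0,\log K],\qquad I_t=\mathbb E\,\frac1n\sum_i\mathcal I(h_t;z_t^i)\in[0,L^2].
$$

Inequality (12) holds for every $\beta$. Together with (10) and Lemma 3(a), it gives

$$
a_{t+1}+(1-\beta)\delta I_{t+1}\le a_t+\frac{\beta\delta}2(I_t-I_{t+1})+C\delta^{3/2}.
$$

Summing over $t$ yields $(1-\beta)\delta\sum_{t=1}^TI_t\le\log K+\delta L^2/2+C\tau\sqrt\delta$. Divide by $(1-\beta)\tau$ and use $\tau\ge1\ge\delta$. ∎
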